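\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\sn}{\sigma_{\mathrm{noise}}}
\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}
\newcommand{\kv}{\mathbf k}
\newcommand{\wv}{\mathbf w}
\newcommand{\Xs}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tO}{\tilde O}

\title{Gaussian Process Tree Search by Counting Visits:\\
Short Proofs and Application to Planning in Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of Dorard and Shawe-Taylor for the Gaussian Process Tree Search algorithm, GPTS. We recover their three growth rates, and their constants for the linear and Gaussian kernels, without eigenvalues or information gain. Apart from the usual confidence intervals, the proof uses one fact: the posterior mean predicts the value of a path at least as well as the average of the rewards seen in a sub-tree containing that path.

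We then turn to planning in discounted Markov Decision Processes, with $B$ actions and discount factor $\gamma$. We prove the rate announced by the same authors when $\gamma^2B\geq1$. When $\gamma^2B<1$, we show that no algorithm attains it, and that the regret of GPTS is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

We begin by recalling the tree search problem and the tools with which Gaussian Process bandits have been analysed. We then describe our approach and state the bounds that it yields.

\subsection{Context}

\paragraph{Tree search as a bandit problem}
An unknown function $f$ assigns a value to each root-to-leaf path of a tree of depth $D$ and maximum branching factor $B$. There are at most $N=B^D$ paths. At iteration $t$ we play a path $\xv_t$ and observe its value with noise. Writing $f^*=\max f$, the immediate regret is $r_t=f^*-f(\xv_t)$ and the cumulative regret is $R_T=\sum_{t=1}^Tr_t$.

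\paragraph{The GPTS bounds}
\citet{DST} place a Gaussian Process (GP) prior on $f$ and always play a path with highest upper confidence bound. Their main result (sec.~1.3) is that, with high probability and without knowledge of the horizon, $R_T$ is $O(T\sqrt{\log T})$ for small $T$, $O(\sqrt{T\log T})$ for $T\geq N$, and $O(\sqrt T\log T)$ in between. For $T\leq N$ the constant is of order $\sqrt{NB/((B-1)(D+1))}$ for the linear kernel, and $\sqrt N/s$ for the Gaussian kernel of width $s$.

\subsection{Analyses of Gaussian Process bandits}

\paragraph{Information gain}
The original proof follows \citet{Srinivas}. The regret is bounded by the information gain, which submodularity reduces to the gain of a greedy procedure, which is expressed through the spectrum of the $N\times N$ kernel matrix. That spectrum is computed by induction on $D$, and its head and tail are estimated separately.

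The shortest route that we know in the later literature replaces the greedy step by the finite-rank projection of \citet[Theorem~3]{Vakili}. It still needs the link between regret and information gain, determinant inequalities and the decay of the spectrum. For Thompson sampling on Gaussian trees, \citet{Hong} work instead with an exact recursive decomposition of the posterior. Both methods give $\sqrt T\log T$ for large $T$, rather than $\sqrt{T\log T}$.

\paragraph{Counting visits}
With independent arms, it is classical to sum confidence widths of order $1/\sqrt m$, where $m$ is the number of earlier plays of the arm \citep[see for instance][]{Russo}. For GPs, the posterior variance has been bounded in terms of the number of nearby samples by \citet[Proposition~3]{Shekhar} and by \citet{Lederer}. The former use this to analyse a different, tree-based algorithm, and theirs is the work closest to ours. \citet{Zheng} also counts visits to cells, in order to remove logarithmic factors from the regret of GP-UCB on continuous domains.

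\subsection{A counting approach to Tree Search}

We combine the confidence intervals of \citet{Srinivas} with a variance bound of the above type, and prove both in full. Neither idea is new. Our observation is that they suffice for the whole result, constants included, so that the spectral and information-theoretic steps can be dropped.

\paragraph{Assumptions}
We keep the model and the algorithm of \citet{DST}, which are recalled in Section~\ref{sec:alg}. The noise has standard deviation $\sn>0$. Two paths that differ in their last $d$ nodes have covariance $\chi_d$, with $\chi_0=1$. The kernel enters our bounds only through a number $c\in(0,1]$ such that
\begin{equation}\label{eq:c}
1-\chi_d\leq c\,d\qquad(0\leq d\leq D).
\end{equation}
For the linear kernel, $\chi_d=1-d/(D+1)$ and we take $c=1/(D+1)$. For the Gaussian kernel, $\chi_d=e^{-d/s^2}$ and Bernoulli's inequality lets us take $c=1-e^{-1/s^2}\leq1/s^2$.

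\paragraph{Main results}
Let $\Xs$ be the set of paths, $0<\delta<1$, and $\beta_t=2\log\frac{|\Xs|t^2\pi^2}{6\delta}$. With probability at least $1-\delta$, the regret of GPTS satisfies simultaneously:
\begin{itemize}
\item[(A)] $R_T\leq 2T\sqrt{\beta_T}$ for all $T$;
\item[(B)] $R_T\leq(2+4\sn)\sqrt{\beta_TNT}$ for all $T$;
\item[(C)] $R_T\leq5\sqrt{cN}\,\sqrt T\log(8T/\delta)$ for all $T\leq N$.
\end{itemize}
These are the three announced rates. The constant $\sqrt{cN}$ equals $\sqrt{N/(D+1)}$ for the linear kernel, and is at most $\sqrt N/s$ for the Gaussian kernel of any width. The original analysis also has a finer form, with a logarithm of a ratio in place of $\log T$. We match it on the same event:
\begin{itemize}
\item[(D)] $R_T\leq(6+4\sn)\sqrt{\beta_T\,cNT\log\frac{eT}{cN}}$ whenever $1\leq cN\leq T\leq N$.
\end{itemize}

\subsection{Outline of this paper}

Section~\ref{sec:alg} recalls the algorithm and its confidence intervals, Section~\ref{sec:var} bounds the posterior variance, and Section~\ref{sec:bounds} deduces (A)--(D). This completes the proof of the main result. In Section~\ref{sec:disc} we compare with the original bounds in more detail, and we treat the separate application to planning.

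\section{The algorithm}\label{sec:alg}

In this section we fix notations and relate the regret of an iteration to the posterior variance of the path played.

\subsection{Description of GPTS}

\paragraph{Basic notations}
All leaves are at depth $D\geq1$, each node has at most $B\geq2$ children, and $2\leq|\Xs|\leq N$. We set $\kappa(\xv,\xv')=\chi_d$ when $\xv$ and $\xv'$ differ in exactly their last $d$ nodes, where $\chi_0\geq\dots\geq\chi_D\geq0$. The normalisation $\chi_0=1$ is not used before Section~\ref{sec:sum}.

The function $f$ is a centred Gaussian vector with covariance $\kappa$. The reward $y_t$ is $f(\xv_t)$ plus an independent $\mathcal N(0,\sn^2)$ variable. Let $\yv_t=(y_i)_{i\leq t}$, $\kv_t(\xv)=(\kappa(\xv,\xv_i))_{i\leq t}$ and $C_t=(\kappa(\xv_i,\xv_j))_{i,j\leq t}+\sn^2I$. Given the first $t$ plays and rewards, $f(\xv)$ is Gaussian with mean and variance
\[
\mu_t(\xv)=\kv_t(\xv)^\top C_t^{-1}\yv_t,\qquad
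\sigma_t^2(\xv)=\chi_0-\kv_t(\xv)^\top C_t^{-1}\kv_t(\xv)
\]
\citep[chap.~2]{RW}, and $\sigma_0^2(\xv)=\chi_0$. These formulae remain valid when paths are chosen from past data, since the selection rule contributes no factor depending on $f$ to the likelihood.

\paragraph{UCB arm selection}
The first path $\xv_1$ is chosen independently of $f$. For $t\geq1$, the path $\xv_{t+1}$ maximises $\mu_t+\sqrt{\beta_t}\,\sigma_t$ over $\Xs$, with ties broken by a fixed rule or at random.

\subsection{Theoretical background}

\paragraph{Confidence intervals}
Let $\mathcal E$ be the event that, for all $\xv\in\Xs$ and $t\geq1$,
\begin{align}
|f(\xv)-\mu_t(\xv)|&\leq\sqrt{\beta_t}\,\sigma_t(\xv),\label{eq:conf}\\
|f(\xv)-f(\xv_1)|&\leq\sqrt{\beta_1}\,\sqrt{2(\chi_0-\chi_D)}.\label{eq:prior}
\end{align}
A standard normal $Z$ satisfies $\Pb(|Z|>z)\leq\sqrt{2/\pi}\,z^{-1}e^{-z^2/2}\leq\frac35e^{-z^2/2}$ for $z\geq3/2$, and $\beta_t\geq2\log(\pi^2/3)>9/4$. We apply this to \eqref{eq:conf} conditionally on the first $t$ plays and rewards. We apply it to \eqref{eq:prior} conditionally on $\xv_1$, where $f(\xv)-f(\xv_1)$ is centred with variance at most $2(\chi_0-\chi_D)$. By the union bound, $\mathcal E$ fails with probability at most
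\[
\frac35\cdot\frac{6\delta}{\pi^2}\Big(1+\sum_{t\geq1}\frac1{t^2}\Big)<\delta.
\]
All our upper bounds on the regret are derived on $\mathcal E$.

\paragraph{Optimism}
For $t\geq1$, Inequality~\eqref{eq:conf} and the selection rule give
\[
f^*\leq\mu_t(\xv_{t+1})+\sqrt{\beta_t}\,\sigma_t(\xv_{t+1})\leq f(\xv_{t+1})+2\sqrt{\beta_t}\,\sigma_t(\xv_{t+1}).
\]
Also, $r_1\leq\sqrt{2\beta_1\chi_0}$ by \eqref{eq:prior}. As $\beta_t$ increases with $t$:
\begin{equation}\label{eq:opt}
\boxed{r_t\leq2\sqrt{\beta_T}\,\sigma_{t-1}(\xv_t)\qquad(1\leq t\leq T)}
\end{equation}

\section{Posterior variance in a sub-tree}\label{sec:var}

For $0\leq h\leq D$, a \emph{cell of height $h$} is the set of paths through a given node at depth $D-h$. These cells partition $\Xs$, and there are at most $N/B^h$ of them. Two paths in the same cell have covariance at least $\chi_h$.

\subsection{Comparison with an average}

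We show that, if $m\geq1$ of the first $t$ plays lie in the cell of height $h$ that contains $\xv$, then
\begin{equation}\label{eq:var}
\boxed{\sigma_t^2(\xv)\leq2(\chi_0-\chi_h)+\frac{\sn^2}{m}}
\end{equation}

\paragraph{Proof}
Write $\kv=\kv_t(\xv)$. For any $\wv\in\mathbb R^t$, expanding $(\wv-C_t^{-1}\kv)^\top C_t(\wv-C_t^{-1}\kv)\geq0$ gives
\[
\sigma_t^2(\xv)\leq\chi_0-2\wv^\top\kv+\wv^\top C_t\wv.
\]
Let $\wv$ put weight $1/m$ on each of the $m$ plays in the cell, and $0$ elsewhere. Then $\wv^\top\kv\geq\chi_h$ and $\wv^\top C_t\wv\leq\chi_0+\sn^2/m$. \hfill$\square$

\subsection{Sum over the visits}\label{sec:sum}

Now let $\chi_0=1$, and consider a cell of height $h$ that is visited $n\geq1$ times up to time $T$. At the first visit we use $\sigma_{t-1}\leq1$, and at the others we use \eqref{eq:var} and \eqref{eq:c}. The sum of $\sigma_{t-1}(\xv_t)$ over these visits is at most
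\[
1+\sum_{m=1}^{n-1}\Big(\sqrt{2ch}+\frac{\sn}{\sqrt m}\Big)\leq n\sqrt{2ch}+(1+2\sn)\sqrt n.
\]
Over all cells, the $n$'s add up to $T$, so by Cauchy--Schwarz their square roots add up to at most $\sqrt{TN/B^h}$. With \eqref{eq:opt}, this gives for every $T$ and every $h\in\{0,\dots,D\}$:
\begin{equation}\label{eq:master}
\boxed{R_T\leq2\sqrt{\beta_T}\Big(T\sqrt{2ch}+(1+2\sn)\sqrt{TN/B^h}\Big)}
\end{equation}

\section{GP Tree Search bounds}\label{sec:bounds}

We first read off the two bounds that hold for every kernel, and then the two that improve as the kernel gets smoother.

\subsection{Kernel-independent bounds}

Bound (A) is \eqref{eq:opt} with $\sigma_{t-1}\leq1$, summed over $t$. Bound (B) is \eqref{eq:master} with $h=0$.

\subsection{Prior range bound}

Let $L(u)=\log(8u/\delta)$, so that $\beta_1\leq2L(N)$ and $D\leq L(N)/\log2$. We apply \eqref{eq:prior} to $\xv_t$ and to an optimal path, and use \eqref{eq:c}:
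\begin{equation}\label{eq:range}
R_T\leq2T\sqrt{2\beta_1cD}\leq5\sqrt c\;T\,L(N).
\end{equation}
On $[1,\infty)$ we have $L>2$, so $L(u)/\sqrt u$ decreases. For $T\leq N$ this means that $\sqrt T\,L(N)\leq\sqrt N\,L(T)$, and we obtain (C):
\[
\boxed{R_T\leq5\sqrt{cN}\,\sqrt T\log(8T/\delta)}
\]

\subsection{Final bound}

Suppose that $1\leq cN\leq T\leq N$, and let $\ell=\log\frac{eT}{cN}\geq1$. We take $h=\lceil\log_B(1/c)\rceil$. Then $0\leq h\leq D$, $B^{-h}\leq c$ and $h\leq\frac32\log(e/c)$. Since $u^{-1}\log\frac{eu}{cN}$ decreases for $u\geq cN$, we have $T\log(e/c)\leq N\ell$, hence $T\sqrt{2ch}\leq\sqrt{3cNT\ell}$. Substituting in \eqref{eq:master} gives (D):
\[
\boxed{R_T\leq(6+4\sn)\sqrt{\beta_T\,cNT\log\frac{eT}{cN}}}
\]

\section{Discussion}\label{sec:disc}

We now set our bounds beside the detailed ones of \citet{DST}, and then consider their application to planning. The proof above depends on nothing in this section.

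\subsection{Tree Search}

\subsubsection{Fewer iterations than paths}

For $T\leq N$ and a fixed noise level, the bound assembled in \citet[secs.~4.2--4.5]{DST} is of order $\sqrt{\beta_TTI}$, where $I$ is at least of order
\[
\log N+T_*+cN\log(T/T_*).
\]
Here $T_*\leq T$ is the index at which the spectrum is split. Whatever its value, our bounds are as good up to a constant factor:
\begin{itemize}
\item If $T\leq cN$, the last two terms add up to at least $T$, and we use (A).
\item If $1\leq cN\leq T$, they add up to at least $cN\log\frac{eT}{cN}$, and we use (D).
\item If $cN<1$, then \eqref{eq:range} gives $R_T\leq\sqrt{8\beta_1TD}$, which the $\log N$ term accounts for.
\end{itemize}
The proof of (C) never uses the selection rule. The announced constants for $T\leq N$ are therefore a property of the prior, and are achieved by every algorithm.

\subsubsection{More iterations than paths}

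For $T\geq N$, the original derivation treats the information gain as bounded independently of $T$. This is not so, since $T$ plays of a single path already gain $\frac12\log(1+T/\sn^2)$. A bound of the form $\sqrt{\beta_TTI}$, with $I$ the maximum information gain, is thus at least of order $\sqrt T\log T$. Bound (B) shows that the announced rate $\sqrt{T\log T}$ is nevertheless correct. As in the original statement, we claim kernel-dependent constants only for $T\leq N$.

\subsection{Open loop planning in MDPs}

\subsubsection{The GP model for discounted rewards}

Let the tree be complete, let $0<\gamma<1$, and attach an independent standard normal $F_v$ to each non-root node $v$. A path through $v_1,\dots,v_D$ has value $f(\xv)=\sum_{k=1}^D\gamma^{k-1}F_{v_k}$. This is a kernel of the type considered in Section~\ref{sec:alg}, not normalised, with $\chi_D=0$ and
\begin{equation}\label{eq:mdp}
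\chi_0-\chi_{D-k}\leq\frac{\gamma^{2k}}{1-\gamma^2}\qquad(0\leq k\leq D).
\end{equation}
The horizon $T\geq2$ is now fixed in advance and $D=\lceil\log_BT\rceil$. We write $a=\log_B(1/\gamma)$ and $\beta=\beta_T$. Constants may depend on $B$, $\gamma$ and $\sn$, and $\tO$ hides powers of $\log(T/\delta)$.

\citet[sec.~5.2.3]{DST} add to $R_T$ a cost $O(T\gamma^D)=O(T^{1-a})$ for stopping at depth $D$, and announce a total of $\tO(T^{1-a})$ when $\gamma B>1$. Their argument takes the $t$-th eigenvalue to be $O(\gamma^{2D}N/t)$, whereas their formula for the second largest one gives $\sum_{j<D}B^j\gamma^{2(D-j-1)}\geq N/B$. We therefore argue differently, and apply \eqref{eq:var} only to near-optimal cells. This strategy was used for Brownian motion by \citet{Grill} and \citet{Wang}, and in related forms for smooth GPs by \citet{Iwazaki} and \citet{Zheng}.

\subsubsection{Number of near-optimal nodes}

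\paragraph{Preliminary result}
Let $\beta\geq2$, and let $V_1,\dots,V_n$ be independent Gaussians with unit variances and arbitrary means, where $n\leq e^{\beta/2}$. With probability at least $1-2e^{-\beta}$, at most $15\beta$ of them are within $\eta=\beta^{-1/2}$ of their maximum. (The scale $1/\sqrt{\log n}$ is familiar from the anti-concentration bounds of \citealp{CCK}.)

\paragraph{Proof}
Let $\varphi$ and $Q$ be the standard normal density and upper tail. For $w\leq2\sqrt\beta$ we have $\varphi(w-\eta)\leq e^2\varphi(w)$. Hence, for all $z$,
\[
Q(z-\eta)\leq e^2Q(z)+Q(2\sqrt\beta-\eta)\leq e^2Q(z)+e^{-\beta/2}.
\]
We may assume $n>15\beta$, and choose $u$ such that $\sum_i\Pb(V_i>u)=\beta$. By independence, $\Pb(\max_iV_i\leq u)\leq e^{-\beta}$. The number $Y$ of indices with $V_i>u-\eta$ is a sum of independent indicators, and $\E Y\leq e^2\beta+1\leq8\beta$. Thus $\E e^Y\leq e^{(e-1)\E Y}\leq e^{14\beta}$, and $\Pb(Y\geq15\beta)\leq e^{-\beta}$. When the maximum exceeds $u$, every variable within $\eta$ of it is counted by $Y$. \hfill$\square$

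\paragraph{Application to the tree}
Fix a depth $1\leq k\leq D$ and condition on the variables at all other depths. For a node $v$ at depth $k$, let $V_v$ be $\gamma^{1-k}$ times the best value of a path through $v$. This is $F_v$ plus a constant, and $B^k\leq e^{\beta/2}$, so the preliminary result applies. Put $\epsilon_k=\gamma^{k-1}/\sqrt\beta$. Since $2De^{-\beta}\leq Ne^{-\beta/2}\leq\delta$, with probability at least $1-\delta$ we have, for every $k$:
\begin{equation}\label{eq:near}
\text{the paths with }f^*-f(\xv)\leq\epsilon_k\text{ go through at most }15\beta\text{ nodes at depth }k.
\end{equation}
This is also trivially true for $k=0$, where we put $\epsilon_0=2\sqrt{\beta/(1-\gamma^2)}$.

\subsubsection{Regret bounds}

\paragraph{Upper bound}
Assume that $\mathcal E$ and \eqref{eq:near} hold. By \eqref{eq:opt} and \eqref{eq:mdp}, every $r_t$ is at most $\epsilon_0$. Let $j$ be the smallest integer with $\gamma^{2j}\leq(1-\gamma^2)/(16\beta^2)$, so that $B^j=O(\beta^{1/a})$.

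For $0\leq k<D$, consider the iterations with $\epsilon_{k+1}<r_t\leq\epsilon_k$. By \eqref{eq:near}, they fall in at most $15\beta B^j$ cells of height $h=\max(D-k-j,0)$. By \eqref{eq:mdp}, $\chi_0-\chi_h\leq\epsilon_{k+1}^2/(16\beta)$. If such an iteration comes after $m\geq1$ visits to its cell, then \eqref{eq:opt} and \eqref{eq:var} give
\[
\epsilon_{k+1}^2<r_t^2\leq\frac{\epsilon_{k+1}^2}{2}+\frac{4\beta\sn^2}{m},
\]
so $m<8\beta\sn^2/\epsilon_{k+1}^2$. The regret of these iterations is therefore at most
\[
15\beta B^j\Big(1+\frac{8\beta\sn^2}{\epsilon_{k+1}^2}\Big)\epsilon_k=\tO(\gamma^{-k}).
\]
Summing over $k<K=\min(D,\lceil\log_{1/\gamma}\sqrt T\rceil)$ gives $\tO(\sqrt T)$. The other iterations cost at most $T\epsilon_K=O(\sqrt T+T^{1-a})$. With probability at least $1-2\delta$:
\[
\boxed{R_T+O(T\gamma^D)=\tO(\sqrt T)+O(T^{1-a})}
\]
When $\gamma^2B\geq1$, that is $a\leq1/2$, this is the announced $\tO(T^{1-a})$. Otherwise it is $\tO(\sqrt T)$. After division by $T$, these are the two rates of the OLOP algorithm \citep{Bubeck}.

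\paragraph{Lower bound}
Let $\gamma^2B<1$ and consider any algorithm. We use a standard change of measure, in the spirit of \citet{Scarlett}. Let $\theta=\sn\sqrt{1-\gamma^2}/50$, and let $k\geq1$ be the smallest integer with $\gamma^{k-1}\leq\theta/\sqrt T$. For large $T$ we have $\gamma^{k-1}>\gamma\theta/\sqrt T$, and also $k\leq D$ because $a>1/2$. Let $g$ be the part of $f$ that comes from depths $k$ to $D$. Its variance on any path is at most $\sn^2/(2500\,T)$.

Let $\Pb'$ be the joint law of the $F_v$'s, plays and rewards when the algorithm observes $f-g$ plus noise, the regret still being measured with $f$. Under $\Pb'$ the plays are independent of $g$. The chain rule for the Kullback--Leibler divergence gives
\[
\mathrm{KL}(\Pb'\,\|\,\Pb)=\sum_{t=1}^T\frac{\E'[g(\xv_t)^2]}{2\sn^2}\leq\frac1{5000}.
\]
By Pinsker's inequality, the two laws differ by at most $\sqrt{\mathrm{KL}/2}\leq1/100$ on any event.

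Choose, as a fixed function of $\xv_t$, a path $\xv_t'$ that first differs from it at depth $k$. Then $r_t\geq g(\xv'_t)-g(\xv_t)$. Under $\Pb'$ and given $\xv_t$, this difference is a centred Gaussian of variance at least $2\gamma^{2k-2}$. The fraction $W$ of iterations with $r_t\geq\gamma^{k-1}$ thus has $\E'W\geq Q(1/\sqrt2)>1/5$. As $W\leq1$, we get $\Pb'(W\geq1/10)\geq1/9$, hence $\Pb(W\geq1/10)>1/10$. For all large $T$:
\[
\boxed{\Pb\big(R_T\geq\gamma\theta\sqrt T/10\big)>1/10}
\]
So a high-probability bound of $\tO(T^{1-a})$ on the cumulative regret is impossible when $\gamma^2B<1$.

\subsection{Conclusion and future work}

The GPTS bounds follow from a union bound, a completed square and a count of visits. For discounted rewards, restricting the count to near-optimal cells also settles the announced planning rate. It would be interesting to do the same for the linear and Gaussian kernels, where a bound for $T$ much smaller than $N$ has to improve on \eqref{eq:range} in order to tell GPTS apart from blind search.

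\end{document}
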